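# Greedy CSI Feedback in Small Cell Networks Under Time Average QoS Constraints: Counterexamples, an Exact Rule, and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the small cell network of Lakshminarayana, Assaad and Debbah [1], in which transmit power is minimized under time average quality of service (QoS) constraints and limited channel state information (CSI) feedback. Theorem 4 of that paper asserts that a greedy rule, $AlgF$, optimally selects the users that report CSI. This theorem cannot be proved at full strength, because it is false. For a given bounded fading law, it holds for all networks only if there is one antenna and the channel gain is constant, and then every selection is optimal. With two or more antennas, $AlgF$ can make the virtual queues unstable although the targets are strictly feasible. For independent, identically distributed fast fading, we prove an exact replacement by one application of Jensen's inequality. With $K$ users per cell and $B$ reports per base station, it compares at most $2^K$ sets. It compares at most $B$ sets if only reporting users are served and the users of a cell share their interference weight. We also give one short proof of the power and queue bounds of [1] for perfect CSI, delayed queue information, and exactly optimized feedback. The power bound requires feasible targets, and the queue bound strictly feasible ones.

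## I. Introduction

A base station with delay tolerant traffic can save power by waiting for good channels. Reference [1] exploits this by assigning a virtual queue to each user terminal (UT). Each small cell base station (SCBS) then chooses its beamformers from the queue lengths. When feedback is limited, it must also decide which UTs report, before it sees their channels.

The analysis in [1] has two parts. Its only theorem, Theorem 4, asserts that $AlgF$ makes this decision optimally. Its Proposition 2 and Corollaries 3 and 5 bound the power gap by $O(1/V)$ and the queues by $O(V)$, where $V$ is a design parameter. We treat both parts.

### Related Work

The performance bounds belong to Neely's drift-plus-penalty method [2]. The shortest earlier proof that we know is [3, Sec. II]. It imports from [2] a characterization of the optimum by stationary randomized policies. Huang and Neely [4] work with the dual function, but obtain the inequality they need from a strong duality theorem that uses Carathéodory's theorem. Direct use of weak duality is standard in online allocation [5, Prop. 1]. Approximate decisions and inexact queue lengths are treated in [2], [6].

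Queue-based selection of reporting users appears in [7], [8]. In particular, [8, Thm. 1] shows that the longest queues should report, for a different objective. Our comparison of feedback sets is a version of the classical contraction principle for sums of independent random vectors [9]. We know of no earlier correction of Theorem 4 of [1].

### Summary and Contributions

- **Optimality of $AlgF$.** We disprove Theorem 4 of [1], identify the bounded fading laws for which it holds, and give an unstable network (Theorem 3).
- **An exact feedback rule.** One coupling replaces the three-case exchange argument of [1] (Theorem 4). The rule needs at most $2^K$ evaluations of the objective. It needs at most $B$ if only reporting UTs are served and the interference weight is common within the cell.
- **Performance bounds.** We prove Proposition 2 and Corollary 3 of [1], and its Corollary 5 for exactly optimized feedback, with smaller constants (Theorem 1 and Corollaries 2 and 5). Feasibility is assumed, with positive slack for the queue bounds. The ingredients are known. The simplification over [3], [4] is that we need no stationary optimal policy, convex set of achievable means, or strong duality.

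Section II gives the model. Sections III–V treat the basic algorithm, delays, and feedback. Section VI contains a numerical example, and Section VII concludes. The proofs are in Appendices A–C and use no result of [1]–[9].

*Notations:* We write $[x]^+=\max(x,0)$, $\lambda^{\max}$ for the largest eigenvalue, and $\preceq$ for the semidefinite order. A maximum over an empty set is $0$.

## II. System Model

There are $N$ cells. The set $U$ of UTs is partitioned into cells $U_1,\dots,U_N$ of size $K$, and $i(u)$ is the cell of $u$. The channel from SCBS $i$ to UT $u$ is
$$\mathbf h_{i,u}[t]=\sigma_{i,u}\mathbf g_{i,u}[t]\in\mathbb C^{N_t},\qquad \|\mathbf h_{i,u}[t]\|^2\le H_{\max}.$$
The vectors $\mathbf g_{i,u}[t]$ are independent across links and slots. They have a common bounded law with $\mathbb E[\mathbf g\mathbf g^H]=\mathbf I$.

The beamformers satisfy $\sum_{j\in U_i}\|\mathbf w_j[t]\|^2\le P_{\rm peak}$, and $P[t]$ is the total power. Given targets $\lambda_u\ge0$ and interference weights $\nu_u\ge0$, put $c_u=\lambda_u+\nu_u$ and
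$$\mu_u=|\mathbf w_u^H\mathbf h_{i(u),u}|^2,\qquad A_u=c_u+\nu_u\sum_{j\ne u}|\mathbf w_j^H\mathbf h_{i(j),u}|^2,\qquad d_u=\mu_u-A_u.$$
Thus $d_u$ is the QoS metric of [1] minus its target, with unit noise power. Let $\mu_{\max}$ and $A_{\max}$ be uniform upper bounds on $\mu_u$ and $A_u$, and let $C_1=NK(A_{\max}^2+\mu_{\max}^2)$, as in [1].

In slot $t$, SCBS $i$ first chooses a *feedback set* $S_i[t]\subseteq U$ of size at most $B\ge1$. It then learns $\mathbf h_{i,u}[t]$ for $u\in S_i[t]$. Let $\mathcal F_t$ be the history up to and including the choice of these sets. A policy may randomize, and its beamformers may depend on $\mathcal F_t$ and on all current reports. *Perfect CSI* is the case where $S_i[t]=U$ is the only allowed set. In that case, Sections III and IV need only that the channels are bounded and i.i.d. across slots.

Let $J_i(S)$ be the set of UTs that SCBS $i$ may serve. The model of [1] has *unrestricted service*, $J_i(S)=U_i$. We also consider *restricted service*, $J_i(S)=S\cap U_i$.

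Write $\bar X=\limsup_T\frac1T\sum_{t<T}\mathbb E X[t]$. A policy has *slack* $\epsilon\ge0$ if
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,d_u[t]\ge\epsilon\qquad\text{for all }u.$$
It is *feasible* if it has slack $0$. Let $P_{\inf}$ be the infimum of $\bar P$ over feasible policies, under the feedback and service constraints in force.

## III. Solution by Lyapunov Optimization

### A. Algorithm Design

Starting from a fixed $\mathbf Q[0]\ge0$, the virtual queues follow
$$Q_u[t+1]=[Q_u[t]-\mu_u[t]]^++A_u[t].\tag{1}$$
Fix $V\ge0$. For a feedback set $S$ of SCBS $i$, let $\hat{\mathbf H}_{i,u}=\mathbf h_{i,u}\mathbf h_{i,u}^H$ if $u\in S$, and $\hat{\mathbf H}_{i,u}=\sigma_{i,u}^2\mathbf I$ otherwise. For $\mathbf q\ge0$ and $j\in U_i$, define
$$\mathbf A_j(S,\mathbf q)=q_j\hat{\mathbf H}_{i,j}-\sum_{u\ne j}\nu_uq_u\hat{\mathbf H}_{i,u}-V\mathbf I,$$
$$f_i(S,\mathbf q)=P_{\rm peak}\,\mathbb E\max_{j\in J_i(S)}\big[\lambda^{\max}(\mathbf A_j(S,\mathbf q))\big]^+.\tag{2}$$
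With unrestricted service, $\sum_if_i$ is the feedback objective of [1].

**Algorithm 1.** In slot $t$, with $\mathbf q=\mathbf Q[t]$, each SCBS $i$ does the following.

- Choose an allowed set $S$ that maximizes $f_i(S,\mathbf q)$, and collect the reports.
- Choose $j\in J_i(S)$ that maximizes $\lambda^{\max}(\mathbf A_j(S,\mathbf q))$. If this value is positive, send to $j$ with power $P_{\rm peak}$ along a corresponding eigenvector. Otherwise stay silent.

These are Algorithms 1 and 3 of [1], in the form that its analysis uses. As printed there, the first has amplitude $P_{\rm peak}\lambda^{\max}$ in place of $\sqrt{P_{\rm peak}}$. The second substitutes $\mathbb E\mathbf h$ for a missing report, whereas its objective uses $\mathbb E[\mathbf h\mathbf h^H]$.

Let $L_t(\mathbf q)=\mathbf q\cdot\mathbf d[t]-VP[t]$, with $\mathbf q$ any $\mathcal F_t$-measurable nonnegative vector. Given $\mathcal F_t$ and the reports, $\mathbf h_{i,u}\mathbf h_{i,u}^H$ has mean $\hat{\mathbf H}_{i,u}$. Collecting terms by beamformer therefore gives
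$$\mathbb E[L_t(\mathbf q)\mid\mathcal F_t]=\sum_i\mathbb E\Big[\sum_{j\in U_i}\mathbf w_j^H\mathbf A_j\mathbf w_j\,\Big|\,\mathcal F_t\Big]-\mathbf q\cdot\mathbf c\le\sum_if_i(S_i[t],\mathbf q)-\mathbf q\cdot\mathbf c.\tag{3}$$
The inequality is the Rayleigh bound, and the second step of Algorithm 1 attains it. Define
$$D(\mathbf q)=\sum_i\max_{S\text{ allowed}}f_i(S,\mathbf q)-\mathbf q\cdot\mathbf c.$$
Algorithm 1 then satisfies the following condition with $\delta=0$:
$$\mathbb E[L_t(\mathbf Q[t])\mid\mathcal F_t]\ge D(\mathbf Q[t])-\delta\qquad\text{for all }t.\tag{4}$$

### B. Performance Bounds

**Theorem 1.** *Assume that a feasible policy exists. Consider a policy that satisfies (4) with a constant $\delta\ge0$, and put $C=C_1/2+\delta$.*

*(a) The policy is feasible.*

*(b) If $V>0$, then $\bar P\le P_{\inf}+C/V$.*

*(c) If some policy has slack $\epsilon>0$, then $\overline{\sum_uQ_u}\le(C+VNP_{\rm peak})/\epsilon$.*

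The proof is in Appendix A.

With perfect CSI and $\delta=0$, this gives Proposition 2 of [1], with $C_1/2$ in place of $C_1$ and $N$ in place of $NK$. That proposition is worded for any $\epsilon>0$. Its proof takes $\epsilon$ to be a slack, and this is necessary because $Q_u[t]\ge c_u$ for $t\ge1$.

## IV. Delayed Queue-length Information

Suppose that each SCBS runs Algorithm 1 with its own copy of the queue vector, each entry being at most $\tau$ slots old. Set $\mathbf Q[t]=\mathbf Q[0]$ for $t<0$.

**Corollary 2.** *This policy satisfies (4), so Theorem 1 applies, with*
$$\delta=C_2:=2N\tau P_{\rm peak}H_{\max}\Big(1+\sum_u\nu_u\Big)\max(A_{\max},\mu_{\max}).$$

The proof is in Appendix B.

This gives Corollary 3 of [1], and also allows varying delays and limited feedback. The inequality in Lemma 1 of [1] implies (4), so Theorem 1 applies equally to any other constant that is valid in that lemma.

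## V. Joint CSI Feedback and Transmission

### A. The Greedy Rule

Fix $i$ and $\mathbf q$, and write $f(S)=f_i(S,\mathbf q)$. Define
$$s_u=q_u\sigma_{i,u}^2,\qquad a_u=\begin{cases}s_u,&u\in U_i,\\ \nu_us_u,&u\notin U_i.\end{cases}$$
$AlgF$ sorts the own-cell UTs and the other UTs into two lists by decreasing $a_u$. At each of $B$ steps, it compares the first remaining UTs of the two lists and adds the one that gives the larger $f$.

We stop at $B$ reports, as the constraint and the proof in [1] require. All our examples have $\sigma_{i,u}=1$, so it does not matter whether $\sigma$ denotes an amplitude or a power gain.

**Theorem 3.** *Fix the fading law, and assume unrestricted service.*

*(a) If $\mathbf g\mathbf g^H=\mathbf I$ almost surely, that is, $N_t=1$ and $|g|=1$, then every feedback set is optimal. Otherwise there is an instance with $N=1$, $K=3$, $B=2$, $V>0$ and all $\nu_u>1$ in which $AlgF$ obtains $0$ and the optimum is positive. This instance also works under restricted service.*

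*(b) Let $N_t\ge2$, $N=1$, $K=2$, $B=1$ and $\sigma_{i,u}=1$. Give both UTs the same target $\lambda$ and the same weight $\nu\ge2H_{\max}$. For $V>0$ and $\mathbf q=(2V,V)$, $AlgF$ obtains $0$ and the optimum is at least $VP_{\rm peak}$.*

*(c) In the network of (b), let $c=\lambda+\nu$ and $2c<P_{\rm peak}<3c$. Some policy has positive slack. Nevertheless, for every $V\ge0$, every policy that selects its feedback by $AlgF$ has*
$$\mathbb E\big[Q_1[T]+Q_2[T]\big]\ge\tfrac12(3c-P_{\rm peak})\,T.$$

The proof is in Appendix C, Part I.

Part (a) disproves Theorem 4 of [1]. Part (c) shows that the queue bound in its Corollary 5 fails when the feedback is chosen by $AlgF$.

The proof in [1] uses both $\mathbb E[\mathbf g\mathbf g^H]=\mathbf I$ and $\lambda^{\max}(\mathbf g\mathbf g^H)=1$. Together these make $\mathbf I-\mathbf g\mathbf g^H$ positive semidefinite with mean zero, and hence zero. The hypotheses of that proof thus hold only in the first case of (a), where reports do not affect $f$.

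### B. An Exact Rule

For $R\subseteq U_i$ with $|R|\le B$, let $S(R)$ consist of $R$ and the first $\min(B-|R|,(N-1)K)$ UTs of the other-cell list. Let $R_m$ be the first $m$ UTs of the own-cell list.

**Algorithm 2.** Return the candidate set with the largest $f$.

- In general, the candidates are all the sets $S(R)$.
- If service is restricted and $\nu_j$ is the same for all $j\in U_i$, the candidates are $S(R_m)$ for $1\le m\le\min(B,K)$.

**Theorem 4.** *Algorithm 2 maximizes $f$ over all sets of size at most $B$. It uses at most $2^K$ evaluations of $f$ in general, and at most $B$ under the two conditions of its second case. Under these two conditions, if only own-cell UTs may report, then $R_{\min(B,K)}$ is optimal.*

The proof is in Appendix C, Part II.

Neither condition can be dropped from the second case. Theorem 3(b) shows this for restricted service, and Theorem 3(a) shows it for the common weight. Section VI shows that greedy merging of the two lists can fail even when both hold.

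**Corollary 5.** *With feedback chosen by Algorithm 2, Algorithm 1 satisfies (4) with $\delta=0$, so Theorem 1 applies.*

This follows at once from (3) and Theorem 4. For unrestricted service, it gives the bounds in Corollary 5 of [1].

The search can also be spread over time, in the spirit of [10]. Record $\mathbf Q$ at the start of each frame of $2^K$ slots, and evaluate one candidate per slot. Use the recorded vector and the winning set throughout the next frame. The set for the first frame is precomputed from $\mathbf Q[0]$. Corollary 2 then applies with $\tau=2^{K+1}$.

## VI. Numerical Example

Take $N=2$, $K=B=3$, $N_t=1$ and $V=P_{\rm peak}=1$, with restricted service. Let all $\sigma_{i,u}=1$ and all $\nu_u=5/4$, and let $|g|^2$ equal $0$ or $2$ with equal probability.

The own-cell UTs $1,2,3$ have queues $20,8,8$. In the other cell, UT $o$ has $\nu_oq_o=11$ and the remaining queues are empty. Put $x_u=|g_u|^2$ if $u$ reports, and $x_u=1$ otherwise. Then
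$$\mathbf A_1=20x_1-10x_2-10x_3-11x_o-1,\qquad \mathbf A_2=8x_2-25x_1-10x_3-11x_o-1,$$
and $\mathbf A_3$ is symmetric to $\mathbf A_2$. Summing the positive outcomes gives the following exact values.

| $S$ | $8f(S)$ |
|---|---|
| $\{o\}$ | $0$ |
| $\{1\}$ | $4\cdot8=32$ |
| $\{1,2\}$ | $2\cdot18=36$ |
| $\{1,o\}$, with or without another other-cell UT | $2\cdot19=38$ |
| $\{1,2,o\}$ | $29+9+7+5=50$ |
| $\{1,2,3\}$ | $28+8+8+4+4=52$ |

$AlgF$ selects $1$, then $o$, then $2$, and obtains $50/8$. Algorithm 2 obtains $52/8$.

## VII. Conclusion

The optimality of $AlgF$ fails for every bounded fading law except single-antenna constant gain. The ordering of other-cell UTs is correct. The ordering of own-cell UTs is correct when only reporting UTs are served and their weights agree. Both facts follow from one coupling. With exact feedback selection and strictly feasible targets, the power and queue bounds of [1] hold, and they follow from weak duality and a telescoping sum.

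## Appendix A: Proof of Theorem 1

Take any comparison policy with slack $\epsilon\ge0$ and average power $p$. By (3), it satisfies $\mathbb EL_t(\mathbf q)\le D(\mathbf q)$ for every fixed $\mathbf q\ge0$. Averaging over $t$ gives
$$D(\mathbf q)\ge\epsilon\|\mathbf q\|_1-Vp\qquad\text{for all }\mathbf q\ge0.\tag{5}$$

Now consider the policy in the theorem. By (1),
$$Q_u[t+1]^2\le(Q_u-\mu_u)^2+A_u^2+2A_uQ_u=Q_u^2+\mu_u^2+A_u^2-2Q_ud_u,$$
with the right side evaluated at $t$. Summing over $u$ gives
$$\tfrac12\|\mathbf Q[t+1]\|^2-\tfrac12\|\mathbf Q[t]\|^2+VP[t]\le\tfrac12C_1-L_t(\mathbf Q[t]).$$
Take expectations, apply (4) and then (5), and average over $t<T$:
$$\frac{\mathbb E\|\mathbf Q[T]\|^2}{2T}+\frac1T\sum_{t<T}\mathbb E\big[\epsilon\|\mathbf Q[t]\|_1+VP[t]\big]\le C+Vp+\frac{\|\mathbf Q[0]\|^2}{2T}.\tag{6}$$

All terms on the left are nonnegative. Taking $\epsilon=0$ and the infimum over $p$ proves (b). Taking $\epsilon>0$ and using $p\le NP_{\rm peak}$ proves (c). Finally, (6) gives $\mathbb EQ_u[T]=O(\sqrt T)$, while (1) gives $\sum_{t<T}d_u[t]\ge-Q_u[T]$. This proves (a). ∎

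## Appendix B: Proof of Corollary 2

A queue changes by at most $\max(A_{\max},\mu_{\max})$ per slot. Also,
$$\|\mathbf A_j(S,\mathbf q)-\mathbf A_j(S,\mathbf q')\|\le H_{\max}\Big(1+\sum_u\nu_u\Big)\|\mathbf q-\mathbf q'\|_\infty$$
in operator norm. Replacing $\mathbf Q[t]$ by the copy held at SCBS $i$ therefore changes $\sum_{j\in U_i}\mathbf w_j^H\mathbf A_j\mathbf w_j$ by at most $C_2/(2N)$. This bound is uniform over sets, channels and admissible beamformers.

A decision that maximizes the perturbed conditional expectation is thus within $C_2/N$ of maximizing the true one. Summing over $i$ in (3) proves (4). ∎

## Appendix C: Feedback Selection

Write $\mathbf G_u=\mathbf g_{i,u}\mathbf g_{i,u}^H$.

### Part I: Proof of Theorem 3

**(a)** If $\mathbf G_u=\mathbf I$, then (2) does not depend on $S$.

Otherwise, let $\Gamma=\operatorname{ess\,sup}\|\mathbf g\|^2\ge1$. Take unit path gains, $0<V<1$, and
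$$\mathbf q=(1,\,V,\,V/2),\qquad(\nu_1,\nu_2,\nu_3)=(2,\,2,\,2\Gamma/V).$$
$AlgF$ selects $\{1,2\}$. For this set, dropping negative semidefinite terms gives
$$\mathbf A_1\preceq\mathbf G_1-\Gamma\mathbf I\preceq0,\qquad\mathbf A_2\preceq V\mathbf G_2-\Gamma\mathbf I\preceq0,\qquad\mathbf A_3\preceq-\tfrac V2\mathbf I.$$
Hence $f(\{1,2\})=0$.

For the set $\{1,3\}$, we have $\mathbf A_1=\mathbf G_1-\Gamma\mathbf G_3-3V\mathbf I$. Thus $f(\{1,3\})>0$ for small $V$, in either service model, unless $\mathbf G_1\preceq\Gamma\mathbf G_3$ almost surely.

Suppose the latter holds. Averaging over $\mathbf G_1$ gives $\mathbf I\preceq\Gamma\mathbf G_3$. Since $\mathbf G_3$ has rank at most one, $N_t=1$. Independence then gives $\Gamma=\operatorname{ess\,sup}G_1\le\Gamma G_3$ almost surely. So $G_3\ge1$, and its mean is $1$. This forces $G_3=1$, which was excluded.

**(b)** First take $\mathbf q=(2,1)$ and $V=0$. If UT 1 reports, then
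$$\mathbf A_1=2\mathbf G_1-\nu\mathbf I\preceq0,\qquad\mathbf A_2=\mathbf I-2\nu\mathbf G_1\preceq\mathbf I.\tag{7}$$
If UT 2 reports, then $\mathbf A_1=2\mathbf I-\nu\mathbf G_2$. This matrix has eigenvalue $2$, because $N_t\ge2$.

Passing to $V>0$ and $\mathbf q=(2V,V)$ replaces each of these matrices $\mathbf A$ by $V(\mathbf A-\mathbf I)$. Therefore $f(\{1\})=0$ and $f(\{2\})\ge VP_{\rm peak}$, whereas $AlgF$ selects $\{1\}$.

**(c)** Let the UTs report in turn. In each slot, send at full power to the UT that did not report, in a direction orthogonal to the reported channel. There is no interference, and the served UT has expected signal power $P_{\rm peak}$. This policy has slack $P_{\rm peak}/2-c>0$.

$AlgF$ always asks a UT with a longest queue. Let $\mathbf r[t]\in\{(2,1),(1,2)\}$ give weight $2$ to that UT, and put
$$\Lambda(\mathbf Q)=\max(2Q_1+Q_2,\;Q_1+2Q_2).$$
Then $\Lambda(\mathbf Q[t])=\mathbf r[t]\cdot\mathbf Q[t]$. Since $\mathbf Q[t+1]\ge\mathbf Q[t]-\mathbf d[t]$,
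$$\Lambda(\mathbf Q[t+1])\ge\mathbf r[t]\cdot\mathbf Q[t+1]\ge\Lambda(\mathbf Q[t])-\mathbf r[t]\cdot\mathbf d[t].$$

Inequality (3) holds for every policy and every value of its parameter $V$. Apply it with $\mathbf q=\mathbf r[t]$ and parameter $0$. By (7) and symmetry,
$$\mathbb E\big[\mathbf r[t]\cdot\mathbf d[t]\big]\le P_{\rm peak}-3c.$$
Hence $\mathbb E\Lambda(\mathbf Q[T])\ge(3c-P_{\rm peak})T$. The claim follows from $\Lambda(\mathbf Q)\le2(Q_1+Q_2)$. ∎

### Part II: Proof of Theorem 4

The matrices $\mathbf Z_u=\mathbf G_u-\mathbf I$ are i.i.d. with mean zero. With $\theta=V+\sum_u\nu_us_u$, which does not depend on $S$,
$$\mathbf A_j(S)=(1+\nu_j)s_j\big(\mathbf I+\mathbf 1_{j\in S}\mathbf Z_j\big)-\sum_{u\in S}\nu_us_u\mathbf Z_u-\theta\mathbf I.\tag{8}$$

Given an allowed set $S$, we find a candidate $S^*$ with $f(S^*)\ge f(S)$.

- In the general case, take $S^*=S(S\cap U_i)$.
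- In the second case, take $S^*=S(R_m)$ with $m=|S\cap U_i|$. We may assume $m\ge1$, since otherwise $f(S)=0$.
- In the second case with only own-cell reports, take $S^*=R_{\min(B,K)}$.

Match the members of $S$ to those of $S^*$ in order, within each list. This gives an injection $\pi:S\to S^*$ with $a_{\pi(u)}\ge a_u$. In the general case, $\pi$ fixes the own-cell members.

Construct a second family $\mathbf Z^*$ as follows, using independent coins. For $u\in S$, set $\mathbf Z^*_{\pi(u)}=\mathbf Z_u$ with probability $a_u/a_{\pi(u)}$, where $0/0=1$. Draw every entry not set in this way as a fresh independent copy. Then $\mathbf Z^*$ has the same law as $\mathbf Z$, and
$$\mathbb E\big[a_{\pi(u)}\mathbf Z^*_{\pi(u)}\mid\mathbf Z\big]=a_u\mathbf Z_u\quad(u\in S),\qquad\mathbb E\big[\mathbf Z^*_v\mid\mathbf Z\big]=0\quad(v\notin\pi(S)).$$

Let $\mathbf A_j^*$ be (8) formed from $S^*$ and $\mathbf Z^*$. In every case $\nu_{\pi(j)}=\nu_j$ for $j\in S\cap U_i$. The sum in (8) for $S^*$ therefore has conditional mean equal to the sum for $S$. In the general case, this gives
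$$\mathbb E[\mathbf A_j^*\mid\mathbf Z]=\mathbf A_j(S)\qquad(j\in U_i).$$
In the second case, it gives
$$\mathbb E[\mathbf A^*_{\pi(j)}\mid\mathbf Z]=\mathbf A_j(S)+(1+\nu_j)(s_{\pi(j)}-s_j)\mathbf I\succeq\mathbf A_j(S)\qquad(j\in S\cap U_i).$$

Thus each matrix in the maximum defining $f(S)$ is dominated by the conditional mean of a matrix in the maximum defining $f(S^*)$. The function $\max_j[\lambda^{\max}(\cdot)]^+$ is convex and nondecreasing in its matrix arguments. Jensen's inequality gives $f(S)\le f(S^*)$. ∎
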